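# Almost Every Square Enriched Formal Context with Two or More Agents Is a Kripke Frame

Claude

*Autonomous unpublished manuscript*

**Abstract.** The epistemic logic of categories is interpreted on formal contexts carrying one compatible relation for each agent. It lacks the distributive law because concept lattices do. We ask what a typical finite structure of this kind looks like, and find that the answer depends on the number $k$ of agents. We count labelled structures with $m$ objects and $n$ features, where $m\to\infty$ and $m\le n\le 2^{\gamma m}$ for a small absolute constant $\gamma>0$. For $k\ge2$, all but an exponentially small proportion have a Boolean concept lattice and are ordinary Kripke frames. This gives their number asymptotically, and a zero-one law for the logic with common knowledge. For $k=1$, almost none has a distributive concept lattice, and for $m=n$ there are $2^{n^2+\Theta(n\log^2 n)}$ of them.

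## 1 Introduction

A categorization system can be described by a table recording which objects have which features. Its categories form a lattice, and every finite lattice arises in this way. Conradie, Frittella, Palmigiano, Piazzai, Tzimoulis and Wijnberg [4] built an epistemic logic on such tables. Each agent holds a table of her own, subject to a condition of *compatibility* with the factual one. In contrast with the earlier framework [3], the factual table is arbitrary.

Compatibility is introduced in [4] to make the modal operators well defined. But it also ties the agents to the facts, since some factual tables admit far more viewpoints than others. The present paper asks how strong this tie is. *How many finite models of the logic are there, and what do most of them look like?*

One might expect a typical model to have a disorderly, non-distributive lattice of categories. We show that, unless one side of the table is exponentially longer than the other, distributivity does fail almost surely when there is one agent. With two or more agents, however, compatibility almost surely forces the categories to form a Boolean algebra, and the semantics becomes that of Kripke frames.

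**Structure of the paper.** Section 2 reviews related work. Section 3 recalls the semantics and states the main theorems. Section 4 draws consequences for validity, typicality and contrast. Section 5 lists open questions. All proofs are in Appendix A.

## 2 Counting contexts: background and related approaches

### 2.1 Extant work on concept lattices

**Random contexts.** The number of concepts of a context with independent random entries has been studied in [5, 18, 20]. Our distribution is different, because each context is weighted by the number of ways of enriching it.

**Bonds.** The compatible relations of [4] are the *bonds* from a context to itself [7]. They correspond to the join-preserving self-maps of its concept lattice. Such maps are counted for particular lattices in [16]. We know of no earlier estimate of their number summed over all contexts of a given size, or of its higher moments.

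**Large concept lattices.** Contranominal scales are known to govern the size of concept lattices [1]. Concepts are also the maximal independent sets of a bipartite graph. For these, the extremal bound of Hujter and Tuza [11] has stability versions due to Rabinovich, Telle and Vatshelle [17] and to Kahn and Park [12]. Lemma 2 below is an explicit form of this known stability result, and we include a short proof.

### 2.2 Extant work on almost sure validity

First-order logic obeys a zero-one law [6, 8]. Halpern and Kapron [9] initiated the study of such laws in modal logic, and Le Bars [14] showed that the law fails for frame validity in the full classical modal language. Transitive and Euclidean frames are treated in [19, 21]. All these modal results start from Kripke frames. Here, being a Kripke frame is the conclusion.

Our model for the main theorem is the result of Kleitman and Rothschild [13] that almost all finite posets have three levels. We use its consequence that there are $2^{z^2/4+O(z)}$ partial orders on $z$ labelled points.

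## 3 The typical enriched formal context

**Contexts and concepts.** Fix a set $A$ of $m$ objects and a set $X$ of $n$ features. A *context* is a relation $I\subseteq A\times X$. For $B\subseteq A$ and $Y\subseteq X$, let $B^\uparrow$ be the set of features shared by all members of $B$, and let $Y^\downarrow$ be the set of objects having all features in $Y$. A *concept* is a pair $(B,Y)$ with $B^\uparrow=Y$ and $Y^\downarrow=B$. Its components are its *extent* and its *intent*, and either determines the other. The concepts, ordered by inclusion of extents, form a lattice $L(I)$.

**Frames.** A relation $R\subseteq A\times X$ is *compatible* with $I$ if every row $R^\uparrow[a]=\{x\mid aRx\}$ is an intent and every column $R^\downarrow[x]=\{a\mid aRx\}$ is an extent. A *frame with $k$ agents* is a tuple $(I,R_1,\dots,R_k)$ in which every $R_i$ is compatible with $I$. These are the compositional enriched formal contexts of [4, Definition 2].

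The language $\mathcal L_C$ is built from atoms with $\bot,\top,\wedge,\vee,\Box_i$ and $C$. Atoms denote concepts, and the lattice connectives are computed in $L(I)$. If $\varphi$ has intent $Y$, then $\Box_i\varphi$ has extent $\{a\mid Y\subseteq R_i^\uparrow[a]\}$. The formula $C(\varphi)$ denotes the meet of all $\Box_{i_1}\cdots\Box_{i_r}\varphi$ with $r\ge1$. A sequent $\varphi\vdash\psi$ is *valid* on a frame if $\varphi\le\psi$ under every valuation.

**Classical frames.** A context, or a frame based on it, is *classical* if every subset of $A$ is an extent. The concept lattice is then the powerset of $A$. Moreover, the agents' relations encode arbitrary accessibility relations on $A$, and formulas are evaluated exactly as in the resulting Kripke frame (Lemma 1).

**Counting.** Let $h(I)$ be the number of relations compatible with $I$. The number of frames with $k$ agents is
$$E_k(m,n)=\sum_{I\subseteq A\times X}h(I)^k .$$
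This is symmetric in $m$ and $n$, and we always assume $m\le n$. Proportions refer to the uniform distribution on these labelled frames. Logarithms are binary, and $(n)_m=n(n-1)\cdots(n-m+1)$.

**Theorem 1.** *There are absolute constants $\gamma,c>0$ such that the following hold for all sufficiently large $m$ and all $n$ with $m\le n\le2^{\gamma m}$.*

1. *For every $k\ge2$, the proportion of frames with $k$ agents that are classical is at least $1-2^{-cm}$, and*
$$E_k(m,n)=\bigl(1+O(2^{-cm})\bigr)\,(n)_m\,2^{mn+(k-1)m^2}.$$
2. *The proportion of frames with one agent whose concept lattice is distributive is at most $n^{-m}$.*

In particular, $E_k(n,n)\sim n!\,2^{kn^2}$ for $k\ge2$. With one agent the count is of a different kind.

**Theorem 2.** *For all $m\le n$ we have $E_1(m,n)\le 2^{mn+O(n\log^2n)}$ as $n\to\infty$. Moreover, $E_1(n,n)\ge2^{n^2+(1-o(1))n\log^2n}$.*

So a square table together with a compatible viewpoint takes, to leading order, no more bits to specify than the table alone.

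Informally, the two theorems describe a trade. Prescribing an $s\times s$ Boolean block in the table costs about $s^2$ bits, and gives each agent $s^2$ bits of freedom. One agent breaks even, and the outcome is decided by lower-order terms. Two agents make a profit, which is largest when $s=m$. The proofs must show that no other way of structuring the table does better.

Some exponential bound on $n$ is necessary.

**Proposition 1.** *Fix $k\ge1$ and let $n=\lceil2^{3m/4}\rceil$. As $m\to\infty$, the proportion of frames with $k$ agents whose concept lattice is distributive tends to $0$.*

## 4 Core concepts in a typical frame

In [4], the *typical members* of a category $\varphi$ are the members of $C(\varphi)$. Atypicality is graded by the number of epistemic iterations needed for membership to fail, and $\varphi$ has *maximal contrast* if $\varphi\vdash C(\varphi)$ holds. Theorem 1 determines how these notions behave in most multi-agent frames.

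**Corollary 1.** *Fix $k\ge2$, and let $m\to\infty$ with $m\le n\le2^{\gamma m}$.*

1. *For every $\mathcal L_C$-sequent, the proportion of frames on which it is valid tends to $0$ or to $1$. The limit is computable from the sequent and does not depend on how $n$ is chosen.*
2. *In a proportion of frames tending to $1$, the category $\Box_i\Box_j\varphi$ has no members, for all agents $i,j$ and all concepts $\varphi\neq\top$. In these frames only $\top$ has typical members, and only $\top$ and $\bot$ have maximal contrast.*

**Validity.** The sequent $p\wedge(q\vee r)\vdash(p\wedge q)\vee(p\wedge r)$ mentions no agent. Nevertheless, in the range of Theorem 1, it is almost surely valid with two agents and almost surely refutable with one.

**Typicality.** By item 2, the scale of atypicality almost surely ends after two rounds. Uniform sampling of multi-agent frames in this range therefore exhibits neither non-distributivity nor a rich notion of typicality. This is a statement about the class of models, and not about empirical databases.

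## 5 Conclusions and further directions

We have determined the typical multi-agent frame when $m\le n\le 2^{\gamma m}$, and shown that the one-agent case differs from it already in the propositional fragment. Two questions remain open here.

**One agent.** We have not determined the constant in the term $\Theta(n\log^2n)$, nor the shape of a typical one-agent frame. The lower bound comes from a random table and an agent who attributes about $\log n$ features to each object. We conjecture that it gives the correct constant.

**Long tables.** Our value of $\gamma$ is very small. We do not know the exponential rate at which classical frames cease to dominate, or how it depends on $k$.

## Appendix A. Proofs

Section A.1 collects facts on contranominal scales. Sections A.2 and A.3 prove the two parts of Theorem 1, and Section A.4 proves Theorem 2. Section A.5 proves Corollary 1 and Proposition 1.

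We write $\eta$ for the binary entropy function. For $\theta\le1/2$, a set of size at most $v$ has at most $2^{\eta(\theta)v}$ subsets of size at most $\theta v$. An object $a$ *lacks* $x$ if $(a,x)\notin I$. Since a compatible relation is determined by its rows,
$$h(I)\le|L(I)|^m\le2^{m^2}.\tag{1}$$

### A.1 Contranominal scales

A *contranominal scale* of size $s$ consists of objects $a_1,\dots,a_s$ and features $x_1,\dots,x_s$ such that $a_i$ lacks $x_j$ exactly when $i=j$. Let $s(I)$ be the largest size of such a scale, and put
$$W=(n)_m\,2^{mn-m^2}.$$

**Lemma 1.**

1. *A context $I$ is classical iff $s(I)=m$. The number of classical contexts lies between $(1-mn2^{-m})W$ and $W$.*
2. *If $I$ is classical, then setting $R^\uparrow[a]=S[a]^\uparrow$ defines a bijection between relations $S\subseteq A\times A$ and compatible relations $R$. Under it, the box of $R$ is the Kripke box of $S$. In particular, $h(I)=2^{m^2}$.*

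*Proof.* The extents are the intersections of the sets $x^\downarrow$. So $I$ is classical iff for each $a$ there is a feature $x_a$ with $x_a^\downarrow=A\setminus\{a\}$, that is, iff $s(I)=m$. Choosing the features $x_a$ and then the other columns gives the upper bound $W$. Requiring each $x_a$ to be unique gives the lower bound $(n)_m(2^m-m)^{n-m}\ge(1-mn2^{-m})W$.

For item 2, the condition on columns is vacuous, and $B\mapsto B^\uparrow$ is a bijection from subsets of $A$ to intents. Moreover, $B^\uparrow\subseteq S[a]^\uparrow$ iff $S[a]\subseteq B$. ∎

**Lemma 2** (cf. [12, 17]). *A context $I$ with $v$ objects and features in total satisfies $\log|L(I)|\le0.49\,v+0.02\,s(I)$.*

*Proof.* Join each object to the features it lacks. The concepts are the maximal independent sets of this bipartite graph, and contranominal scales are its induced matchings.

We prove the bound for bipartite graphs by induction on $v$, the case $v=0$ being trivial. Deleting $d$ vertices multiplies the bound by at most $\alpha^{-d}$, where $\alpha=1.4<2^{0.49}$. Isolated vertices can simply be deleted. Otherwise one of the following cases applies.

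- Some vertex $u$ has degree at least 3. A maximal independent set either omits $u$, and we delete $u$, or contains it, and we delete $u$ and its neighbours. We have $\alpha^{-1}+\alpha^{-4}<1$.
- Some component is a single edge. Deleting it halves the number of maximal independent sets. It also halves the bound, since $v$ drops by 2 and $s$ by 1.
- Some vertex of degree 1 has a neighbour of degree 2. Every maximal independent set contains one of the two, and $\alpha^{-2}+\alpha^{-3}<1$.
- All degrees are 2. Let $u$ have neighbours $w,w'$, which are non-adjacent. A maximal independent set contains $u$, or contains $w$, or contains $w'$ but not $w$. These cases delete 3, 3 and 4 vertices, and $2\alpha^{-3}+\alpha^{-4}<1$. ∎

### A.2 Two or more agents

Put $\delta=10^{-3}$ and $\varepsilon=10^{-9}$. Fix $\zeta\in(0,\varepsilon)$ with $4\zeta+2\eta(\zeta)\le\varepsilon^2/8$, and let $\gamma\le\zeta^2/2$. In this section $m$ is sufficiently large and $m\le n\le2^{\gamma m}$.

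We first discard the contexts that are far from classical. The maximization defining $U$ below is the usual device for passing to a spread family, as in [2].

**Lemma 3.** $\displaystyle\sum_{s(I)\le(1-\varepsilon)m}h(I)^2\le2^{-m}\,2^{2m^2}W.$

*Proof.* Let $s(I)\le(1-\varepsilon)m$. For $U\subseteq A$, let $L_U$ be the family of extents contained in $U$. Choose $U$ to maximize $|L_U|2^{-\zeta|U|}$. Then
$$|L(I)|\le2^{\zeta m}|L_U|,\qquad |L_{U\setminus T}|\le2^{-\zeta|T|}|L_U|\quad\text{for }T\subseteq U.$$

Call a feature $x$ *short* if $|U\setminus x^\downarrow|\le\zeta m$. By the second inequality, at most $n2^{-\zeta^2m}|L_U|\le|L_U|/2$ members of $L_U$ have a non-short feature in their intent. Every other member is an extent of the subcontext $Q$ formed by $U$ and the short features. Hence
$$|L(I)|\le2^{\zeta m+1}|L(Q)|.$$

Write $|U|=um$ and $|L(Q)|=2^{tm}$. Let $wm$ be the minimum of $2m$ and the number of short features. Then $t\le u\le1$ and $t\le w$. With $\Delta=u+w-2t$ we have $uw\ge t^2+t\Delta$. We claim that
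$$1-2t+uw\ \ge\ (1-t)^2+t\Delta\ \ge\ \varepsilon^2/4 .$$
This is clear if $t\le1-\varepsilon/2$, so suppose that $t>1-\varepsilon/2$. If $w=2$, then $\Delta\ge1$. If $w<2$, then Lemma 2 applied to $Q$ gives $t\le0.49(2t+\Delta)+0.02(1-\varepsilon)$, so $\Delta\ge\varepsilon/50$. In both cases $t\Delta\ge\varepsilon/100$, which proves the claim.

By (1), it follows that
$$\log h(I)^2\le2m+(1+uw+2\zeta-\varepsilon^2/4)\,m^2 .$$

Now count the contexts with given $u$ and $w$. There are at most $2^mn^{2m}$ choices of $U$ and of $wm$ short features. Each of these features has at most $2^{\eta(\zeta)m}$ possible patterns on $U$, out of $2^{um}$. So there are at most
$$2^mn^{2m}\,2^{mn-uwm^2+2\eta(\zeta)m^2}$$
such contexts. Their total contribution is at most $2^{mn+m^2+3m-\varepsilon^2m^2/8}$. There are $O(m^2)$ pairs $(u,w)$, and $2^{mn+m^2}\le2^{2m^2}W$. ∎

Near the classical contexts, the first bound in (1) is too weak, and we must use the columns of a compatible relation as well as its rows.

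**Lemma 4.** $\displaystyle\sum_{(1-\varepsilon)m<s(I)<m}h(I)^2\le2^{-\delta m/2}\,2^{2m^2}W.$

*Proof.* Let $s=s(I)=m-j$, where $1\le j\le\varepsilon m$. Fix a contranominal scale of size $s$, with objects $A_0$ and features $X_0$.

Call an object *heavy* if it lacks more than $\delta m$ features of $X_0$. Call a feature *heavy* if more than $\delta m$ objects of $A_0$ lack it. All other objects and features, including those of the scale, are *light*. Let $p$ be the number of light objects outside $A_0$, so that $j-p$ objects are heavy. Let $q$ be the minimum of $3j$ and the number of light features outside $X_0$.

*Step 1: counting contexts.* Fix $j,p,q$. There are at most $m^j(n)_m$ choices of the scale, and it fixes $s^2\ge m^2-2jm$ entries. There are at most $2^jn^q$ choices of the $p$ objects and $q$ features. Each of these has at most $2^{\eta(\delta)m}$ patterns against the scale, out of $2^s$, and these conditions concern disjoint sets of entries.

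Since $\eta(\delta)<0.012$, we have $s-\eta(\delta)m-\log n\ge0.985m$. So the number of contexts with these parameters is at most
$$W\,(2m)^j\,2^{2jm-0.985(p+q)m}.\tag{2}$$
If $q=3j$, then by (1) they contribute at most $2^{2m^2}W(2m)^j2^{-0.9jm}$. From now on let $q<3j$. There are then $s+q\le m+2j$ light features.

*Step 2: counting concepts.* Call a concept *exceptional* if its extent or its intent has a heavy element, and *ordinary* otherwise.

At most $n2^{m-\delta m}$ concepts have a heavy feature in their intent, since the extent must lie inside that feature's column. In any other exceptional concept, the intent is a set of light features that avoids the more than $\delta m$ features of $X_0$ lacked by some heavy object. There are at most $j2^{m+2j-\delta m}$ of these. So the number of exceptional concepts is at most
$$\Gamma=2^{m-\delta m/2}.$$

An ordinary concept is also a concept of the subcontext of light objects and light features. By Lemma 2, the number of ordinary concepts is at most
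$$\Lambda=2^{s+0.49(p+q)}.$$
Note that $2\Gamma\le2^{-\delta m/3}\Lambda$, and hence $|L(I)|\le(1+2^{-\delta m/3})\Lambda$.

*Step 3: counting compatible relations.* Regard the rows and columns of a compatible relation $R$ as concepts. Call $R$ *bad* if at least $m/10$ of its columns at light features are exceptional.

The relations with at least $\delta m/100$ exceptional rows number at most $2^m\,2^{m^2-\delta^2m^2/200}$, as we see by choosing them row by row.

Ordinary rows contain only light features. So any $R$ is determined by its exceptional rows together with its columns at light features. The bad relations with fewer than $\delta m/100$ exceptional rows therefore number at most
$$2^{m+\delta m^2/100}\cdot2^{2m}\,2^{m(m+2j)-\delta m^2/20}.$$
Here the first factor chooses the positions and contents of the exceptional rows, and the rest chooses the columns. Altogether there are at most $2^{m^2-2\varepsilon m^2}$ bad relations.

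Now suppose that $R$ is not bad, and let $b$ be a heavy object whose row is ordinary. Every $x$ in this row is light, and the column of $x$ is exceptional because it contains $b$. So the row has fewer than $m/10$ elements, which leaves at most $2^{\eta(0.1)(m+2j)}\le2^{m/2}$ possibilities.

Allowing also for exceptional rows, the row of each heavy object has at most $\Gamma+2^{m/2}\le2^{-\delta m/3}\Lambda$ possibilities. Every other row has at most $|L(I)|$. Thus at most $2\Lambda^m2^{-(j-p)\delta m/3}$ relations are not bad. Since $\Lambda^m2^{-(j-p)\delta m/3}\ge2^{m^2-2jm}\ge2^{m^2-2\varepsilon m^2}$, we obtain
$$h(I)\le3\,\Lambda^m\,2^{-(j-p)\delta m/3}.\tag{3}$$

*Step 4: summation.* By (2) and (3), the contexts with parameters $j,p,q$ contribute at most
$$2^{2m^2}W\cdot9(2m)^j\,2^{-0.005(p+q)m-2(j-p)\delta m/3}\ \le\ 2^{2m^2}W\cdot9(2m)^j\,2^{-2\delta jm/3}.$$
The last bound also covers the case $q=3j$. Summing it over $p\le j$, $q\le3j$ and $j\ge1$ proves the lemma. ∎

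*Proof of Theorem 1(1).* By (1), $h(I)^k\le2^{(k-2)m^2}h(I)^2$. So by Lemmas 3 and 4 there are at most $(2^{-m}+2^{-\delta m/2})\,2^{km^2}W$ non-classical frames. By Lemma 1 there are $(1+O(mn2^{-m}))\,2^{km^2}W$ classical ones. Take $c=\delta/3$. ∎

### A.3 One agent: failure of distributivity

**Lemma 5.** *Let $m$ be sufficiently large.*

1. *If $m\le n\le m^{10}$, then $\log E_1(m,n)\ge mn+(1-o(1))\,m\log^2m$.*
2. *If $m^{10}\le n\le2^{\gamma m}$ and $\gamma\le0.01$, then $\log E_1(m,n)\ge mn+\frac13m\log n\log(2/\gamma)-2$.*

*Proof.* Choose $I$ uniformly at random. Let $B$ be a set of at most $d$ objects, and let $a\notin B$. The probability that no feature is shared by $B$ and lacked by $a$ is at most $\exp(-n2^{-d-1})$. So all sets of at most $d$ objects are extents, except with probability at most
$$(m+1)^{d+1}\exp(-n2^{-d-1}).\tag{4}$$
The same holds for features and intents, with $m$ and $n$ exchanged.

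For item 1, take $d=\lfloor\log m-3\log\log m\rfloor$. Both error probabilities tend to $0$. So for at least half of all $I$, every relation whose rows and columns have size at most $d$ is compatible.

Fix $m$ features and take the union of $d$ bijections from $A$ to them. Each relation arises from at most $d^{dm}$ of the $(m!)^d$ tuples of bijections. Hence $h(I)\ge(m/(ed))^{dm}=2^{(1-o(1))m\log^2m}$ for these $I$.

For item 2, take $d=\lfloor\frac12\log n\rfloor$. By (4) and Hoeffding's inequality, for at least half of all $I$, every set of at most $d$ objects is an extent and $|x^\downarrow|\le2m/3$ for all $x$. Fix such an $I$.

Choose independent uniform $d$-element sets $T_a\subseteq A$, and let $R$ have rows $T_a^\uparrow$. Different choices give different relations. An object $a$ lies in the column of $x$ iff $T_a\subseteq x^\downarrow$, which has probability at most $(2/3)^d\le m^{-2}$. So a given column has more than $d$ elements with probability at most $m^{-d-1}\le n^{-2}$. At least half of the choices therefore give a compatible relation, and $h(I)\ge\frac12(m/d)^{dm}$. Finally, $d\ge\frac13\log n$ and $m/d\ge2/\gamma$. ∎

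For a poset $P$, let $g(P)$ be the number of down-sets of $P\times P^{\mathrm{op}}$.

**Lemma 6.** *The sum of $g(P)$ over all partial orders $P$ on $r$ labelled points is at most $2^{r^2+O(r\log(r+1))}$.*

*Proof.* Take a maximum matching in the comparability graph of $P$. The unmatched points form an antichain. Go through the matched pairs in turn. If a member of the current pair is comparable with an unmatched point not yet used, add one such point to the pair, and call that member the *centre* of the resulting triple.

This partitions $P$ into $r_1$ singletons, $r_2$ pairs and $r_3$ triples. Put $z=2r_2+3r_3$. Only centres can be comparable with singletons. Indeed, pairs are excluded by construction, and the other matched point of a triple is excluded because it would give an augmenting path.

There are $2^{O(r\log(r+1))}$ choices for the partition, the centres and a linear extension of $P$. Given these, $P$ is determined by its restriction to the $z$ non-singletons and by which singletons are comparable with which centres. By [13], this leaves at most $2^{z^2/4+O(z)+r_1r_3}$ choices.

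A down-set of $P\times P^{\mathrm{op}}$ restricts to a down-set on each product of two parts. The number of down-sets of such a product is at most:

| | singleton | pair | triple |
|---|---|---|---|
| **singleton** | 2 | 3 | 5 |
| **pair** | 3 | 6 | 18 |
| **triple** | 5 | 18 | 90 |

Here a connected three-element poset has at most 5 down-sets. The entries $18=6\cdot3$ and $90=6\cdot3\cdot5$ come from splitting triples into a pair and a point. Since $6\le2^{3}$, $18\le2^{9/2}$ and $90\le2^{27/4}$, products of non-singleton parts cost at most $3/4$ of a bit per element. Hence
$$g(P)\le2^{r_1^2}\,9^{r_1r_2}\,25^{r_1r_3}\,2^{3z^2/4}.$$
Multiplying by the number of choices, and using $9\le2^4$ and $50\le2^6$, we obtain the exponent $r_1^2+2r_1z+z^2=r^2$, up to the stated error. ∎

**Lemma 7.** *There is an absolute constant $M$ such that, for $2\le m\le n$, at most $2^{mn+Mm\log n}$ frames with one agent have a distributive concept lattice.*

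*Proof.* If $L(I)$ is distributive, it is the lattice of down-sets of a poset $P$, on $\{1,\dots,r\}$ say. Its join-irreducibles are the sets ${\downarrow}i$, and its meet-irreducibles are the sets $P\setminus{\uparrow}i$. Every concept is a join of concepts generated by single objects, and a meet of concepts generated by single features. So we can choose objects $a_i$ generating ${\downarrow}i$ and features $x_i$ generating $P\setminus{\uparrow}i$. In particular, $r\le m$.

Each remaining object or feature generates one of at most $2^r$ concepts. These data determine $I$, since $aIx$ holds iff the concept of $a$ lies below that of $x$. So a given $P$ accounts for at most
$$(mn)^r\,2^{r(m-r)+r(n-r)}\le(mn)^r\,2^{mn-r^2}$$
contexts.

An intent is determined by which $x_j$ it contains, and an extent by which $a_i$ it contains. Hence the set $\{(i,j)\mid a_iRx_j\}$ determines the rows of a compatible relation $R$ at the $a_i$, and these determine all its columns. This set is downward closed in $i$ and upward closed in $j$. Therefore $h(I)\le g(P)$. Now apply Lemma 6 and sum over $r\le m$. ∎

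*Proof of Theorem 1(2).* Decrease $\gamma$ so that $\frac13\log(2/\gamma)\ge M+2$. For large $m$, both cases of Lemma 5 then give $\log E_1(m,n)\ge mn+(M+1)m\log n$. Compare this with Lemma 7. ∎

### A.4 One agent: the upper bound

Let $n$ be large, and put $\ell=\lceil\log n\rceil$ and $K=5\ell$. Write $t^+=\max(t,0)$.

The next lemma gives each feature a score, which measures how well its column can be predicted from others. High total scores are rare, and yet intents that are expensive to specify consist mostly of features with high scores. The proof uses a leave-one-out argument of the kind familiar from learning theory [10].

**Lemma 8.** *For every context $I$ one can assign a number $D(x)>0$ to each feature and a number $\rho(Y)>0$ to each intent so that the following hold.*

1. *The average of $2^{\sum_xD(x)}$ over all contexts is $2^{O(n\ell^2)}$.*
2. *The function $\rho$ takes at most $n+1$ values, and each value $\rho_0$ is taken by at most $2^{\rho_0}$ intents.*
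3. *Every intent $Y$ satisfies $\sum_{x\in Y}\bigl(1-D(x)/\rho(Y)\bigr)^+\le K$.*

*The same holds for objects and extents.*

*Proof.* We only use that $A$ and $X$ have at most $n$ elements, so the last sentence follows by symmetry.

Put $\beta_0=1-1/n$, and $\beta_i=2^{-i}$ for $i\ge1$. For a set $G$ of $K-1$ features and a feature $x\notin G$, define
$$w(x,G)=\prod_{b\in A}\bigl(1\pm\beta_{i(b)}\bigr).$$
Here $i(b)$ is the number of features of $G$ that $b$ lacks, and the sign is $+$ iff $bIx$.

We claim that every set $G$ of $K$ features satisfies
$$\frac1K\sum_{x\in G}\log w(x,G\setminus\{x\})\ \ge\ |G^\downarrow|-4.\tag{5}$$
Consider an object lacking exactly $z$ features of $G$. Its contribution to the sum is as follows.

- If $z=0$, it is $K\log(2-1/n)\ge K-K/n$.
- If $z=1$, it is $(K-1)\log(3/2)-\log n\ge0$.
- If $z\ge2$, it is $(K-z)\log(1+2^{-z})+z\log(1-2^{1-z})\ge2^{-z}(K-5z)$. This is nonnegative for $z\le\ell$, and at least $-4K/n$ for $\ell<z\le K$.

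We used $\log(1+\beta)\ge\beta$ and $\log(1-\beta)\ge-2\beta$ for $0\le\beta\le1/2$. Summing over the objects proves (5).

For a linear order $\pi$ on $X$, let $\sigma_\pi(x)$ be the maximum of $0$ and all $\log w(x,G)$, where $G$ ranges over sets of $K-1$ features preceding $x$. Let $\sigma(x)$ be the average of $\sigma_\pi(x)$ over all $\pi$, and put
$$D(x)=\sigma(x)+K\ell+5.$$

Fix $\pi$ and expose a uniformly random context column by column, in the order $\pi$. Given the earlier columns, each $w(x,G)$ has mean 1. So $2^{\sigma_\pi(x)}$ has conditional mean at most $1+n^{K-1}\le n^K$, and $2^{\sum_x\sigma_\pi(x)}$ has mean at most $n^{Kn}$. By convexity the same bound holds for $\sigma$. This proves item 1.

For an intent $Y$, let $u(Y)$ be the minimum of $|G^\downarrow|$ over the $K$-element subsets $G\subseteq Y$, with $u(Y)=0$ if $|Y|<K$. Put
$$\rho(Y)=u(Y)+K\ell+1.$$
At most $n^K$ intents have fewer than $K$ elements. Any other intent with $u(Y)=u$ is determined by a minimizing $G$ and the subset $Y^\downarrow$ of $G^\downarrow$, which gives at most $n^K2^u$ possibilities. This proves item 2.

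For item 3, write $u=u(Y)$. The positive terms of the sum are those indexed by $Y_0=\{x\in Y\mid\sigma(x)<u-4\}$. Each is at most 1, so we may assume that $|Y_0|>K$. In particular, $u>4$.

Choose $\pi$ uniformly at random, and let $K\le i\le|Y_0|$. The elements of $Y_0$ of ranks $i-K+1,\dots,i$ form a uniformly random $K$-element subset of $Y_0$. The last of them is uniformly distributed within this subset, so by (5) its expected value of $\sigma_\pi$ is at least $u-4$. Summing over $i$ gives $\sum_{x\in Y_0}\sigma(x)\ge(|Y_0|-K)(u-4)$. Therefore
$$\sum_{x\in Y_0}\bigl(\rho(Y)-D(x)\bigr)=\sum_{x\in Y_0}\bigl(u-4-\sigma(x)\bigr)\le K(u-4)\le K\rho(Y).\qquad∎$$

*Proof of Theorem 2.* The lower bound is Lemma 5(1). For the upper bound, fix $I$. Classify the compatible relations by the values of $\rho$ on their rows and columns. There are at most $(n+1)^{2n}$ classes.

Let $R$ be uniformly distributed on a largest class. Let $\rho_a$ and $\rho_x$ be the fixed values of $\rho$ on row $a$ and column $x$. With $H$ denoting entropy,
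$$\log h(I)\le H(R)+2n\log(n+1).$$

Order $A\times X$ arbitrarily. Let $\xi_{ax}$ be the conditional entropy of the entry $(a,x)$ of $R$, given the earlier entries. Then $H(R)=\sum_{a,x}\xi_{ax}$. Conditioning does not increase entropy, so Lemma 8(2) gives
$$\sum_x\xi_{ax}\le H(R^\uparrow[a])\le\rho_a,\qquad\sum_a\xi_{ax}\le H(R^\downarrow[x])\le\rho_x.\tag{6}$$

Put $\theta_{ax}=(1-D(x)/\rho_a)^+$ and $\theta'_{ax}=(1-D(a)/\rho_x)^+$. The inequality of arithmetic and geometric means lets us exchange the two denominators:
$$\frac12\left(\frac{D(x)}{\rho_x}+\frac{D(a)}{\rho_a}\right)\ge\sqrt{\frac{D(x)}{\rho_a}\cdot\frac{D(a)}{\rho_x}}\ge1-\theta_{ax}-\theta'_{ax}.$$
Multiply by $\xi_{ax}$, sum, and use (6). This gives
$$H(R)\le\frac12\sum_xD(x)+\frac12\sum_aD(a)+\sum_{a,x}\xi_{ax}(\theta_{ax}+\theta'_{ax}).$$

For $p\in[0,1]$ we have $\eta(p)\le\ell p+\log(1+2^{-\ell})\le\ell p+2/n$. Hence $\xi_{ax}\le\ell\Pr(aRx)+2/n$. By Lemma 8(3), for each object $a$,
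$$\sum_x\xi_{ax}\theta_{ax}\le\ell\;\mathbb E\sum_{x\in R^\uparrow[a]}\theta_{ax}+2\le K\ell+2 .$$
Likewise, $\sum_a\xi_{ax}\theta'_{ax}\le K\ell+2$ for each feature $x$. We conclude that
$$\log h(I)\le\frac12\sum_xD(x)+\frac12\sum_aD(a)+O(n\ell^2).$$
By the Cauchy–Schwarz inequality and Lemma 8(1), the average of $h(I)$ over the $2^{mn}$ contexts is $2^{O(n\ell^2)}$. ∎

### A.5 The zero-one law and long tables

*Proof of Corollary 1.* By Theorem 1(1) we may condition on the frame being classical. By Lemma 1, it is then a Kripke frame $(A,S_1,\dots,S_k)$ with independent, uniformly random relations.

Except with probability at most $k^2m^2(3/4)^{m-2}$, every composite $S_i\circ S_j$ equals $A\times A$. In that case $\Box_i\Box_j$ sends $A$ to $A$ and every other set to $\varnothing$, and hence so does $C$. This proves item 2. It also allows us to replace $C$ by $\Box_1\Box_1$ in item 1.

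It remains to show that the validity of a $C$-free sequent $\varphi\vdash\psi$ on a Kripke frame is a first-order property. This is the dual form of Sahlqvist's minimal valuation argument [15].

Suppose that $\varphi$ is true and $\psi$ is false at $a$ under a valuation $V$. Let $|\psi|$ be the length of $\psi$. By induction on $\psi$, there are at most $|\psi|$ pairs (atom, point), all false under $V$, such that $\psi$ is false at $a$ under every valuation making these pairs false. In the induction, one chooses a false conjunct for $\wedge$, takes the union for $\vee$, and chooses a refuting successor for $\Box_i$.

Now make all other pairs true. Then $\psi$ is still false at $a$, and $\varphi$ is still true by monotonicity. So it suffices to consider valuations making at most $|\psi|$ pairs false. Validity is therefore expressed by a first-order sentence computable from the sequent. The zero-one law for first-order logic and the decidability of its almost sure theory [6, 8] give item 1. ∎

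*Proof of Proposition 1.* Call $I$ *good* if every set of at most $2m/3$ objects is an extent and every feature is lacked by at least three objects. By (4) and the estimate $nm^22^{-m}\to0$, a proportion $1-o(1)$ of all contexts are good.

Let $I$ be good. Choose independent uniform subsets $T_a\subseteq A$, and let $R$ have rows $T_a^\uparrow$. Each object lies in a given column with probability at most $1/8$, independently of the others. So some column has more than $2m/3$ elements with probability at most $n2^m8^{-2m/3}=o(1)$. With probability $1-o(1)$, all the $T_a$ also have at most $2m/3$ elements.

The choices satisfying both size conditions give distinct compatible relations. Thus $h(I)\ge(1-o(1))2^{m^2}$. By (1), a proportion $1-o(1)$ of all frames with $k$ agents are therefore based on good contexts.

In a good context, the empty set and all singletons are extents. If its concept lattice were distributive, a singleton below a join of singletons would be one of them, so every subset of $A$ would be an extent. But $A\setminus\{a\}$ is not an extent, since no feature is lacked by $a$ alone. ∎
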